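\documentclass[pra,onecolumn,notitlepage]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{Self-replicating correlations and the limits of tests for quantum latent structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
If a distribution is incompatible with a causal structure, one expects the incompatibility to build up as more samples are drawn. We show that this can fail completely when the latent variables are quantum. We construct a network with seven observables and a distribution that no quantum model on the network can approximate. Nevertheless, a quantum model produces any number of independent samples of it, exactly, up to one random sign common to all samples. The cause is a five-party state that the network cannot prepare but can duplicate. It follows that no family of linear entropic inequalities, with any number of auxiliary variables, characterizes the quantum correlations of networks. It also follows that there is a network game of quantum value below one whose repetitions, parallel or sequential, all have value at least $1/2$. In contrast, we prove that incompatibility with classical latent variables always builds up exponentially, and that no fixed quantum device can imitate a distribution rejected by the semidefinite covariance test.
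\end{abstract}

\maketitle

\section{Introduction}

A causal hypothesis is useful to the extent that data can contradict it. For hypotheses given by directed acyclic graphs (DAGs) with latent nodes \cite{Pearl}, it is difficult to say which data do so. The problem has become central in quantum physics, where the latent nodes are independent sources of entanglement in a network \cite{Fritz,Tavakoli}.

Two families of tests avoid a full description of the compatible distributions. Entropic tests check linear inequalities among entropies \cite{ChavesUAI}. The semidefinite test of Kela, von Prillwitz, {\AA}berg, Chaves and Gross \cite{Kela} checks whether a covariance matrix splits into positive parts, one for each latent variable. Those authors asked how the two families are related, how to obtain statistically sound hypothesis tests, and what happens for quantum latent variables. Both families are now known to have valid quantum versions \cite{Henson,CMG,Aberg,BeigiRenou}. Here we ask how much of quantum compatibility can be captured by entropies, or by statistical evidence, at all.

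For entropies this is a form of the question whether information-theoretic principles single out quantum correlations. The best-known candidate is information causality \cite{IC}. A generalization of it recovers the quantum correlators of the simplest Bell scenario \cite{GM}, but the principle does not single out the quantum set \cite{PW}. The entropies of the observables alone are also known to be too coarse \cite{WC}, and there is evidence that local processing does not always help \cite{VC}. These results concern a particular principle or a particular list of variables. They leave room for other inequalities, notably those with auxiliary variables, whose entropies carry much more information about a distribution and can even determine it \cite{Thakor,MR}.

On the statistical side, the difficulty is that devices may have memory. In a Bell experiment this does no harm, since the probability of faking a violation still decays exponentially with the number of rounds \cite{Barrett}. Parallel repetition theorems give exponential decay also when all rounds are played at once \cite{Raz}, in particular for any number of entangled players with independent questions \cite{CWY}. In networks, Weilenmann, Budroni and Navascu\'es showed that memory prevents the certification of correlations inside the convex hull of the compatible set \cite{WBN}. Their obstruction does not apply to a violated linear Bell inequality.

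We give a negative answer to both questions by means of one example.

\subsection{Main assumptions and results}

As in \cite{Kela} we consider bipartite DAGs, whose edges all lead from latent variables to observables. `Quantum' refers to the standard model of a network, with tensor products of Hilbert spaces of arbitrary dimension.

Our main result (Propositions \ref{PropGap} and \ref{PropMain}) concerns an explicit bipartite DAG $G_*$ and two distributions $P_+$ and $P_-$, which differ only by the relabelling of one output bit. Each has total variation distance more than $10^{-4}$ from every distribution that is quantum compatible with $G_*$. Yet
\begin{equation}
\label{Mixture}
Q_T:=\tfrac12P_+^{\otimes T}+\tfrac12P_-^{\otimes T}
\end{equation}
is quantum compatible with $G_*$ for every $T$. It is generated round by round, with two qubits and three bits of memory in total, and without communication or shared randomness. Every run of this quantum network thus yields a perfect i.i.d.\ sample from a distribution that the network cannot produce.

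Consequently, $P_+$ satisfies every linear entropic inequality that is valid for quantum models on $G_*$, known or unknown, with arbitrary auxiliary variables. Moreover, $P_+$ violates a linear Bell inequality, but no number of rounds makes this violation statistically significant.

Two positive results delimit the effect. For classical latent variables and any bipartite DAG, the chance of imitating $T$ samples of an incompatible distribution is exponentially small (Proposition \ref{PropClassical}). For a fixed quantum device with arbitrary memory, it tends to zero whenever the distribution fails the semidefinite test (Proposition \ref{PropSDP}).

The example has its origin in fermionic statistics. That fermionic sources can produce network correlations which qubits cannot is due to Moradi Kalarde \emph{et al.}\ \cite{Fermions}; see also \cite{Guaita}. Proposition \ref{PropGap} is a separation of this type, proved from scratch for a game suited to our purpose. Reusable auxiliary states appear in local encodings of fermions \cite{BK,VerstraeteCirac}, and in the simulation of complex by real quantum theory \cite{McKague,RenouReal}. What we add is that, within ordinary quantum theory, a state outside the network set can copy itself, together with the consequences for testing.

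\subsection{Structure of the paper}

Section \ref{SecModels} fixes the definitions, and section \ref{SecGame} introduces the example. Section \ref{SecGap} proves its incompatibility and section \ref{SecReplication} shows how it replicates. Sections \ref{SecEntropic} and \ref{SecStatistical} draw the consequences for entropic and statistical tests. Sections \ref{SecClassical} and \ref{SecSDP} contain the two positive results, and section \ref{SecOutlook} lists what remains open.

\section{\label{SecModels}Quantum models on bipartite DAGs}

A bipartite DAG has latent variables $L_1,\ldots,L_N$, also called sources, and finite-valued observables $O_1,\ldots,O_M$. We assume that each observable has a nonempty set $\pa(O_m)$ of parents.

In a \emph{quantum model} every edge carries a Hilbert space. Each source prepares a state on the tensor product of its outgoing edges, and the global state is the product of these. Each observable is the outcome of a measurement on its incoming edges. The resulting distributions are called \emph{quantum compatible}. By adding purifying systems and ancillas to the edges, we may assume that all states are pure and all measurements projective. In a \emph{classical model} the $L_n$ are independent random variables, and each $O_m$ is a function of its parents.

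A record of $T$ rounds is treated as a single sample in which each observable is a string of length $T$. Compatibility of such a record permits arbitrary memory in the sources and in the measurement devices. We measure how well a distribution $Q$ of records imitates independent samples of $P$ by the overlap
\begin{equation}
\Omega(Q,P^{\otimes T}):=\sum_{\mathbf{o}}\min\big\{Q(\mathbf{o}),P^{\otimes T}(\mathbf{o})\big\}.
\end{equation}
This is the smallest possible sum of the two error probabilities of a test between $Q$ and $P^{\otimes T}$.

\section{\label{SecGame}A game with three relays}

There are five players: Alice, Bob, and three relays. Relay $k\in\{1,2,3\}$ shares one source with Alice and another with Bob. We call these two sources \emph{path} $k$. Alice and Bob have no source in common.

Alice receives a row $r\in\{1,2,3\}$ and Bob a column $c\in\{1,2,3\}$, uniformly and independently. The relays receive no question. All answers consist of signs $\pm1$:
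\begin{equation*}
\text{Alice: }(a_1,a_2),\qquad \text{Bob: }(b_1,b_2),\qquad \text{relay 1: }g_1,\qquad\text{relay 2: }(g_2,e,f),\qquad\text{relay 3: }g_3.
\end{equation*}
We set $a_3:=a_1a_2$. We set $b_3:=b_1b_2$ if $c\neq3$, and $b_3:=-b_1b_2$ if $c=3$. The players win if $a_cb_r=s_{rc}$, where
\begin{equation}
\label{Signs}
[s_{rc}]:=\left[\begin{matrix}
g_1g_2 & e & g_1g_2e\\
f & g_1g_3 & g_1g_3f\\
g_1g_2f & g_1g_3e & g_2g_3ef
\end{matrix}\right].
\end{equation}
This is the magic square game \cite{Mermin,Peres} with signs supplied by the relays. Each column of (\ref{Signs}) has product $1$. A \emph{quantum strategy} is a quantum model for the five players and six sources in which the measurements of Alice and Bob depend on their questions.

To obtain a bipartite DAG without inputs, we follow \cite{Fritz} and regard $r$ and $c$ as two more observables. The first shares a new source with Alice, and the second shares a new source with Bob. This defines $G_*$, which has seven observables and eight sources, each with two children.

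Let $X,Y,Z$ be the Pauli matrices. For signs $x,z$, let
\begin{equation}
\Phi_{x,z}:=\tfrac14(1+x\,X\otimes X)(1+z\,Z\otimes Z)
\end{equation}
denote the corresponding Bell state. For $\sigma=\pm1$ we define the five-party state
\begin{equation}
\label{Rho}
\rho_\sigma:=\frac18\sum_{g\in\{\pm1\}^3}\Phi_{\sigma g_1g_2,\;g_1g_3}\otimes|g_1\rangle\langle g_1|\otimes|g_2\rangle\langle g_2|\otimes|g_3\rangle\langle g_3|.
\end{equation}
Here Alice and Bob hold one qubit each, and relay $k$ holds the classical sign $g_k$.

We shall repeatedly use entanglement swapping. Suppose that both sources of a path emit $\Phi_{1,1}$, and that the relay measures $X\otimes X$ and $Z\otimes Z$ on its two qubits. The outcomes $x,z$ are then uniform and independent, and Alice and Bob are left with $\Phi_{x,z}$.

Given $\rho_\sigma$, the players proceed as follows. Relay $k$ outputs $g_k$. Relay 2 also swaps one Bell pair and outputs the outcomes as $e,f$. Alice and Bob now hold two qubits each, the first from $\rho_\sigma$ and the second from $\Phi_{e,f}$. Alice measures row $r$, and Bob column $c$, of
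\begin{equation}
\label{Square}
\left[\begin{matrix}
X\otimes 1 & 1\otimes X & X\otimes X\\
1\otimes Z & Z\otimes 1 & Z\otimes Z\\
X\otimes Z & Z\otimes X & Y\otimes Y
\end{matrix}\right].
\end{equation}
The entries of each row and of each column commute. Their product is $1$, except in the last column, where it is $-1$.

Let $P_\sigma$ be the resulting distribution of the seven observables. For $\sigma=+1$, the product of Alice's and Bob's copies of entry $(r,c)$ of (\ref{Square}) has the definite value $s_{rc}$. Hence $P_+$ wins with certainty. The distribution $P_-$ arises from $P_+$ by the relabelling $g_2\mapsto-g_2$.

\section{\label{SecGap}Incompatibility with the DAG}

The quantum semidefinite test rests on the fact that an observable, applied to the global state, leaves all sources other than its parents untouched. We use the same fact, but for products of observables. We write $u\approx_\epsilon v$ for $\|u-v\|\leq\epsilon$. Subscripts indicate tensor factors, and we omit the symbol $\otimes$ between vectors.

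The following lemma expresses that exchanging two identical systems, taken from independent states, cannot produce a minus sign. It is reminiscent of the three-site process that detects fermionic statistics in lattice models \cite{LevinWen}.

\begin{Lemma}
\label{LemExchange}
Let $\psi_k\in\mathcal{K}_k$, $k=1,2,3$, be unit vectors, where $\mathcal{K}_1=\mathcal{A}\otimes\mathcal{A}'$. Let $U$ and $V$ be contractions on $\mathcal{K}_1\otimes\mathcal{K}_2$ such that $U$ acts trivially on $\mathcal{A}'$ and $V$ acts trivially on $\mathcal{A}$. Put $x_{12}:=U\psi_1\psi_2$. Suppose that vectors $z_{13}$ and $w_{23}$, with $\|w\|\leq1$, satisfy
\begin{equation}
\label{ExchangeHyp}
V\psi_1\psi_2\approx_{\epsilon_1}x_{12},\qquad Uz_{13}\psi_2\approx_{\epsilon_2}\psi_1w_{23},\qquad Vz_{13}\psi_2\approx_{\epsilon_3}-\psi_1w_{23}.
\end{equation}
Then $2\|x\|^2\|w\|^2\leq(\epsilon_1+\epsilon_2+\epsilon_3)^2$.
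\end{Lemma}

\begin{proof}
Introduce a second copy $\mathcal{K}_{2'}$ of $\mathcal{K}_2$, and let $\eta:=z_{13}\psi_2\psi_{2'}$. By (\ref{ExchangeHyp}),
\begin{equation*}
\begin{split}
U_{12}V_{12'}\eta&\approx_{\epsilon_3}-U_{12}\psi_1\psi_2w_{2'3}=-x_{12}w_{2'3},\\
V_{12'}U_{12}\eta&\approx_{\epsilon_2}V_{12'}\psi_1\psi_{2'}w_{23}\approx_{\epsilon_1}x_{12'}w_{23}.
\end{split}
\end{equation*}
The operators $U_{12}$ and $V_{12'}$ act on disjoint tensor factors, so the left-hand sides are equal. Therefore
\begin{equation*}
\|x_{12}w_{2'3}+x_{12'}w_{23}\|\leq\epsilon_1+\epsilon_2+\epsilon_3.
\end{equation*}
The two vectors on the left differ by the swap of $\mathcal{K}_2$ and $\mathcal{K}_{2'}$. Their inner product is thus $\tr(\omega_x\omega_w)\geq0$, where $\omega_x$ and $\omega_w$ are the reductions of $|x\rangle\langle x|$ and $|w\rangle\langle w|$ to $\mathcal{K}_2$. The squared norm of their sum is hence at least $2\|x\|^2\|w\|^2$.
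\end{proof}

\begin{Proposition}
\label{PropGap}
For every quantum strategy there is a pair of questions on which it loses with probability at least $1/1098$. In particular:
\begin{enumerate}
\item The winning probability is less than $1-10^{-4}$, even if all five players share classical randomness.
\item Both $P_+$ and $P_-$ have total variation distance more than $10^{-4}$ from every distribution that is quantum compatible with $G_*$.
\end{enumerate}
\end{Proposition}

\begin{proof}
We take the states to be pure and the measurements projective. Let $\alpha_k$ be the state shared by Alice and relay $k$, and $\beta_k$ the state shared by relay $k$ and Bob. Let $\mathcal{K}_k$ be the Hilbert space of path $k$, and put $\psi_k:=\alpha_k\beta_k$ and $\psi:=\psi_1\psi_2\psi_3$. The projectors onto $\alpha_k$ and $\beta_k$, extended by the identity, are denoted by $\Pi^\alpha_k$ and $\Pi^\beta_k$. They commute, and we put $\Pi_k:=\Pi_k^\alpha\Pi_k^\beta$.

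Let $A_{rc}$ be the $\pm1$-valued observable for $a_c$ on question $r$. Let $B_{rc}$ be the observable for the product $s_{rc}b_r$ on question $c$. It acts on the systems of Bob and of those relays that occur in $s_{rc}$. Every $A$ commutes with every $B$. The $A$'s in a row commute and have product $1$. The $B$'s in a column commute and have product $1,1,-1$ for $c=1,2,3$, since the columns of (\ref{Signs}) have product $1$.

The probability of losing on $(r,c)$ is $\|(A_{rc}-B_{rc})\psi\|^2/4$. With
\begin{equation*}
d:=\max_{r,c}\|(A_{rc}-B_{rc})\psi\|,
\end{equation*}
we must thus show that $d^2\geq2/549$. We may assume $d\leq1/3$. A product of $j$ operators $A$ applied to $\psi$ can be replaced by the corresponding $B$'s in reverse order, and vice versa, at the cost of an error $jd$.

\emph{Step 1: anticommutation.} This is the usual magic square computation (cf.~\cite{Wu}). We have
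\begin{equation*}
\begin{split}
A_{33}\psi&=A_{31}A_{32}\psi\approx_{2d}B_{32}B_{31}\psi=B_{12}B_{22}B_{11}B_{21}\psi\approx_{3d}B_{12}A_{21}A_{11}A_{22}\psi,\\
A_{33}\psi&\approx_d-B_{13}B_{23}\psi\approx_{2d}-A_{23}A_{13}\psi=-A_{21}A_{22}A_{11}A_{12}\psi\approx_d-B_{12}A_{21}A_{22}A_{11}\psi.
\end{split}
\end{equation*}
The unit vector $\xi:=B_{12}A_{21}A_{33}\psi$ therefore satisfies
\begin{equation}
\label{Anti}
A_{11}A_{22}\psi\approx_{5d}\xi,\qquad A_{22}A_{11}\psi\approx_{4d}-\xi.
\end{equation}

\emph{Step 2: $\xi$ leaves path 1 nearly untouched.} We have $\xi\approx_{2d}B_{12}B_{33}B_{21}\psi$. Relay 1 does not occur in $s_{12}$, $s_{33}$ or $s_{21}$, so the latter vector is fixed by $\Pi_1^\alpha$. Likewise $\xi\approx_dA_{21}A_{33}A_{12}\psi$, which is fixed by $\Pi_1^\beta$. Hence
\begin{equation}
\label{Xi}
\xi\approx_{3d}\Pi_1\xi=:\psi_1w_{23},\qquad 1-9d^2\leq\|w\|^2\leq1.
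\end{equation}

\emph{Step 3: removing one path from each of $A_{11}$, $B_{11}$ and $A_{22}$.} Define the contractions
\begin{equation*}
U:=\langle\psi_3|A_{11}|\psi_3\rangle,\qquad V:=\langle\psi_3|B_{11}|\psi_3\rangle,\qquad S:=\langle\psi_2|A_{22}|\psi_2\rangle.
\end{equation*}
Here $U$ and $V$ act on $\mathcal{K}_1\otimes\mathcal{K}_2$, and $S$ acts on $\mathcal{K}_1\otimes\mathcal{K}_3$. The operators $U$ and $S$ act only on Alice's systems, while $V$ acts trivially on them.

Relay 3 does not occur in $s_{11}$, so $B_{11}\psi$ is fixed by $\Pi_3^\alpha$. Also, $A_{11}\psi$ is fixed by $\Pi_3^\beta$. It follows that
\begin{equation*}
(1-\Pi_3)A_{11}\psi=(1-\Pi_3^\alpha)(A_{11}-B_{11})\psi,\qquad(1-\Pi_3)B_{11}\psi=(1-\Pi_3^\beta)(B_{11}-A_{11})\psi.
\end{equation*}
The same argument applies to $A_{22}$ and path 2, since relay 2 does not occur in $s_{22}$. Thus
\begin{equation}
\label{Compress}
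U\psi=\Pi_3A_{11}\psi\approx_dA_{11}\psi,\qquad V\psi=\Pi_3B_{11}\psi\approx_dB_{11}\psi,\qquad S\psi=\Pi_2A_{22}\psi\approx_dA_{22}\psi.
\end{equation}
Write $U\psi=x_{12}\psi_3$ and $S\psi=z_{13}\psi_2$. By (\ref{Compress}) we have $\|x\|^2\geq1-d^2$. Moreover $V\psi\approx_dU\psi$, because the difference is $\Pi_3(B_{11}-A_{11})\psi$.

\emph{Step 4: the exchange.} By (\ref{Compress}),
\begin{equation*}
\begin{split}
US\psi&\approx_{2d}UB_{22}\psi=B_{22}U\psi\approx_dA_{11}B_{22}\psi\approx_dA_{11}A_{22}\psi,\\
VS\psi&\approx_dVA_{22}\psi=A_{22}V\psi\approx_{2d}A_{22}A_{11}\psi.
\end{split}
\end{equation*}
Together with (\ref{Anti}) and (\ref{Xi}), this gives (\ref{ExchangeHyp}) with $\epsilon_1=d$, $\epsilon_2=12d$ and $\epsilon_3=10d$. Lemma \ref{LemExchange} yields
\begin{equation*}
2(1-10d^2)\leq2(1-d^2)(1-9d^2)\leq529d^2,
\end{equation*}
and so $d^2\geq2/549$, as required.

The overall losing probability is therefore at least $1/9882$. The bound is linear and hence survives shared randomness, which proves the first item.

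For the second item, consider a quantum model on $G_*$ whose distribution has distance $\epsilon<1/9$ from $P_+$. Each pair $(r,c)$ has probability at least $1/9-\epsilon$. Conditioning on $r$ leaves Alice's share of the additional source in a state that depends only on $r$, and that she could have prepared herself. The same holds for Bob and $c$. The conditional distributions thus form a quantum strategy. Since $P_+$ never loses, $\epsilon\geq(1/9-\epsilon)/1098$, that is, $\epsilon\geq1/9891$. The claim for $P_-$ follows by relabelling.
\end{proof}

In particular, the six sources cannot prepare $\rho_+$ or $\rho_-$ by local operations and shared randomness, not even in the limit of large dimensions.

\section{\label{SecReplication}Replication under local operations}

Although the network cannot create $\rho_\sigma$, it can turn one copy into two. It need not know $\sigma$ to do so.

\begin{Lemma}
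\label{LemReplicate}
There are local operations of the five players, using one Bell pair from each of the six sources, with the following property. If relay $k$ holds $g_k$, and Alice and Bob hold $\Phi_{\sigma g_1g_2,\,g_1g_3}$, then the output is $\rho_\sigma\otimes\rho_\sigma$. This holds for all $g\in\{\pm1\}^3$ and $\sigma=\pm1$. In particular, $\rho_\sigma\mapsto\rho_\sigma\otimes\rho_\sigma$.
\end{Lemma}

\begin{proof}
Relay $k$ performs an entanglement swap with outcomes $x_k,z_k$, and keeps only the two signs
\begin{equation*}
g_k':=g_kx_k,\qquad g_k'':=g_kz_k.
\end{equation*}
These six signs are uniform and independent. Alice now has her original qubit, labelled $0$, and a qubit from each path, labelled $1,2,3$. Consider her operators
\begin{equation}
\label{Logical}
X':=X_0X_1X_2,\qquad Z':=Z_0X_1X_3,\qquad X'':=X_0Z_1Z_2,\qquad Z'':=Z_0Z_1Z_3.
\end{equation}
The operators $X'$ and $Z'$ anticommute, and so do $X''$ and $Z''$. Each of the four remaining pairs has anticommuting factors at exactly two positions, and hence commutes. Thus (\ref{Logical}) are the Pauli operators of two qubits in a suitable factorization of Alice's space. She keeps these two qubits and discards the rest. Bob does the same.

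Before this step the four pairs were in the states $\Phi_{\sigma g_1g_2,\,g_1g_3}$ and $\Phi_{x_k,z_k}$, $k=1,2,3$. The products of Alice's and Bob's operators therefore have the definite values
\begin{equation*}
\begin{aligned}
X'\otimes X'&=\sigma g_1g_2x_1x_2=\sigma g_1'g_2',&\qquad Z'\otimes Z'&=g_1g_3x_1x_3=g_1'g_3',\\
X''\otimes X''&=\sigma g_1g_2z_1z_2=\sigma g_1''g_2'',&\qquad Z''\otimes Z''&=g_1g_3z_1z_3=g_1''g_3''.
\end{aligned}
\end{equation*}
These values determine the state of the retained qubits to be $\Phi_{\sigma g_1'g_2',\,g_1'g_3'}\otimes\Phi_{\sigma g_1''g_2'',\,g_1''g_3''}$. Averaging over $g'$ and $g''$ gives $\rho_\sigma\otimes\rho_\sigma$.
\end{proof}

The process needs a seed. If we do not insist on the value of $\sigma$, the network can supply one.

\begin{Proposition}
\label{PropMain}
For every $T$, the six sources and local operations can prepare $\frac12\rho_+^{\otimes T}+\frac12\rho_-^{\otimes T}$, and the distribution $Q_T$ in (\ref{Mixture}) is quantum compatible with $G_*$. The rounds can be played one after another by devices that do not depend on $T$. Between rounds, Alice and Bob store one qubit each, and each relay stores one bit.
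\end{Proposition}

\begin{proof}
The two sources of path 3 give a uniform sign $u$ to Alice and relay 3, and an independent uniform sign $v$ to Bob and relay 3. Alice and Bob prepare eigenstates of $Z$ with eigenvalues $u$ and $v$. The relays set $g_1=g_2=1$ and $g_3=uv$, and all other records of $u$ and $v$ are discarded. Given $g$, the two qubits are in the state
\begin{equation*}
\tfrac14(1+g_3\,Z\otimes Z)=\tfrac12\sum_{\sigma=\pm1}\Phi_{\sigma g_1g_2,\;g_1g_3}.
\end{equation*}
In each round the players apply Lemma \ref{LemReplicate} to their memories, set the first copy aside, and store the second. By linearity, the $T$ copies set aside are in the state $\frac12\rho_+^{\otimes T}+\frac12\rho_-^{\otimes T}$. Each copy is used as in section \ref{SecGame}, with fresh questions and a fresh swap on path 2. This gives $Q_T$.
\end{proof}

A single bit of communication, sent once, removes the random sign. Relay 3 swaps a Bell pair with outcomes $x,z$, sets $g_3=z$, and sends $x$ to relay 2, which sets $g_2=x$. With $g_1=1$ this is a seed with $\sigma=+1$. The communication needed to produce $P_+^{\otimes T}$ is thus exactly one bit, for every $T\geq1$.

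Lemma \ref{LemReplicate} also has a consequence for network entanglement \cite{NetworkEnt}. Consider a finite nonnegative measure that cannot increase under local operations assisted by the sources. If it is additive on copies, it vanishes on $\rho_+$, which is not a network state. No such measure is therefore faithful. This differs from bipartite entanglement, where every entangled state has positive entanglement cost \cite{Yang} and positive regularized relative entropy of entanglement \cite{Piani}.

\section{\label{SecEntropic}Consequences for entropic tests}

The semidefinite test leaves the analyst free to choose feature maps \cite{Kela}. We grant entropic tests a far greater freedom. The analyst may adjoin any finite-valued auxiliary variables $W_1,\ldots,W_K$, with an arbitrary joint dependence on all the observables.

\begin{Corollary}
\label{CorEntropic}
Let $\ell$ be a finite real linear combination of Shannon or R\'enyi entropies, of any orders in $[0,\infty]$, of subsets of $O_1,\ldots,O_7,W_1,\ldots,W_K$. Suppose that $\ell\geq0$ for all finite-valued random variables for which the distribution of $O_1,\ldots,O_7$ is quantum compatible with $G_*$. Then $\ell\geq0$ also whenever $O_1,\ldots,O_7$ have the distribution $P_+$. Hence no family of such inequalities characterizes the quantum compatible distributions, or their closure.
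\end{Corollary}

\begin{proof}
Fix a joint distribution $R$ with marginal $P_+$. Take $T$ independent samples of $R$, and multiply all $T$ values of $g_2$ by one independent uniform sign. Call the resulting distribution $R_T$. Its marginal on the observables is $Q_T$, so $\ell(R_T)\geq0$ by Proposition \ref{PropMain}.

Consider a subset of the variables whose entropy of some given order is $H$ under $R$. Its distribution under $R_T$ is the average of the $T$-fold product distribution and a permutation of that product. By Schur concavity, its entropy is at least $TH$. It is also a function of the $T$ samples and the sign, so its entropy is at most $TH+\log2$. Thus $0\leq\ell(R_T)=T\ell(R)+O(1)$, and $T\to\infty$ gives $\ell(R)\geq0$.
\end{proof}

The corollary makes no assumption about how the inequality was proved. One may still hope to do better by first wiring several copies of $P_+$ together, as in applications of information causality. This too fails, for all inequalities that the entropic method can derive.

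For a possibly correlated joint state $\omega$ of finite-dimensional sources, let $I(\omega):=\sum_nH(\omega_n)-H(\omega)$, where $H$ is the von Neumann entropy and $\omega_n$ is the state of source $n$. Call a linear inequality $\ell\geq0$ among Shannon entropies \emph{stable} if there is a constant $\lambda\geq0$ such that $\ell\geq-\lambda I(\omega)$ for all $\omega$, all measurements and all auxiliary variables. The method of \cite{CMG} adds up inequalities that hold for every $\omega$, together with finitely many constraints stating that a mutual information vanishes. By data processing, each of these mutual informations is at most $I(\omega)$. The method therefore yields only stable inequalities. This would remain so if new universal entropy inequalities were added to it.

\begin{Corollary}
\label{CorStable}
Let $P'$ be any distribution on $G_*$ that is obtained by local measurements on independent finite-dimensional sources together with finitely many copies of $\rho_+$. Then $P'$ satisfies every stable entropic inequality, for every choice of auxiliary variables.
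\end{Corollary}

\begin{proof}
Give Alice and Bob one extra Bell pair $\Phi_{1,1}$, and count its two halves as parts of the two sources of path 1. With $g=(1,1,1)$, Lemma \ref{LemReplicate} produces any number of copies of $\rho_+$. Hence $P'^{\otimes T}$ is generated by a state with $I(\omega)=2\log2$. Adjoining the auxiliary variables independently in each round gives $T\ell\geq-2\lambda\log2$ for every $T$.
\end{proof}

\section{\label{SecStatistical}Consequences for statistical tests}

The first item of Proposition \ref{PropGap} is a linear Bell inequality that tolerates both noise and shared randomness. One would expect its violation to become convincing after sufficiently many rounds.

\begin{Corollary}
\label{CorRepetition}
The game of section \ref{SecGame} has quantum value less than $1-10^{-4}$, but for every $T$ a quantum strategy wins all of $T$ parallel or sequential rounds with probability at least $1/2$. Moreover, if a test on $T$ rounds rejects every quantum model on $G_*$ with probability at most $\gamma$, then it rejects $P_+^{\otimes T}$ with probability at most $2\gamma$.
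\end{Corollary}

\begin{proof}
Combine Propositions \ref{PropGap} and \ref{PropMain} with $P_+^{\otimes T}\leq2Q_T$.
\end{proof}

The usual martingale argument requires that each round, conditioned on the earlier results, again obeys the Bell inequality. Here the earlier results reveal $\sigma$ to the referee. Conditioned on $\sigma$, the memories are in the state $\rho_\sigma$, which is not a network state, and which is never used up.

The connection with fermions is as follows. Let each source distribute a pair of Majorana operators of fixed parity, and let each relay measure the joint parity of its two. Alice and Bob are left with Majorana operators $\mu_k$ and $\nu_k$ such that $i\mu_k\nu_k=g_k$, where $g_k$ is the suitably signed outcome of relay $k$. Alice's qubit with $X=i\mu_1\mu_2$, $Z=i\mu_1\mu_3$ and Bob's qubit with $X=i\nu_2\nu_1$, $Z=i\nu_3\nu_1$ then realize $\rho_+$.

The statistical obstruction extends to every such model. In a \emph{fermionic model} each edge carries finitely many fermionic modes, and all source states and measurement operators are even.

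\begin{Proposition}
\label{PropFermion}
Let $P$ have a fermionic model on a bipartite DAG with $E$ edges. Then for every $T$ there is a quantum compatible distribution $Q$ with $Q\geq2^{-E}P^{\otimes T}$.
\end{Proposition}

\begin{proof}
Since $P^{\otimes T}$ has a fermionic model on the same DAG, it suffices to treat $T=1$. An ordering of the edges identifies the Fock space with the tensor product of the Fock spaces of the edges. If the edges are grouped by source, the state is an ordinary product $\omega=\bigotimes_n\omega_n$. If they are grouped by observable, the measurement is an ordinary product. Up to the permutation of tensor factors, the two identifications differ by a unitary $F$, which gives a minus sign for each inverted pair of edges that both have odd parity. Hence $P$ is obtained by ordinary local measurements on $F\omega F^\dagger$.

Let $\mathcal{D}$ be the channel that applies the parity operator of each edge independently with probability $1/2$. It removes all coherence between the joint parity sectors, on each of which $F$ is a scalar. Consequently
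\begin{equation*}
\mathcal{D}(\omega)=\mathcal{D}(F\omega F^\dagger)\geq2^{-E}F\omega F^\dagger.
\end{equation*}
The state $\mathcal{D}(\omega)$ is a product over the sources, and the same measurements on it yield $Q$.
\end{proof}

Thus, if memory is allowed, repeating an experiment on a fixed network can never give overwhelming evidence for fermionic over ordinary quantum sources.

\section{\label{SecClassical}Comparison with classical latent variables}

We now show that the effect is specific to quantum models. For fixed alphabets the set of classically compatible distributions is closed \cite{RGW}, so an incompatible distribution has positive distance from it. The proof below combines the box-counting argument of Erd\H{o}s \cite{Erdos} with the grid of source copies used in the inflation technique \cite{NW}.

\begin{Proposition}
\label{PropClassical}
Consider a bipartite DAG with $N$ latent variables. Let $P$ have Euclidean distance $\delta>0$ from the classically compatible distributions, and put $K:=\lceil4N/\delta^2\rceil^N$. Then every classically compatible distribution $Q$ of records of length $T$ satisfies
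\begin{equation}
\Omega(Q,P^{\otimes T})\leq3\exp\Big(-\frac{\delta^4T}{32K}\Big).
\end{equation}
\end{Proposition}

\begin{proof}
Let $\mathbf{O}(L)$ be the record produced from $L=(L_1,\ldots,L_N)$. Put $\tau(\mathbf{o}):=\min\{1,P^{\otimes T}(\mathbf{o})/Q(\mathbf{o})\}$ on the support of $Q$. Then $\Omega:=\Omega(Q,P^{\otimes T})$ is the expectation of $\tau(\mathbf{O}(L))$.

Let $k:=\lceil4N/\delta^2\rceil$, and take $k$ independent copies of each latent variable. Each $j\in\{1,\ldots,k\}^N$ selects one copy of each, and so defines a record $\mathbf{O}^j=(O^j_t)_{t=1}^T$. We claim that
\begin{equation}
\label{Box}
E\Big(\prod_j\tau(\mathbf{O}^j)\Big)\geq\Omega^K.
\end{equation}
Indeed, averaging over the $k$ copies of one latent variable gives the $k$th power of the corresponding average with a single copy. Jensen's inequality moves this power outside the remaining expectation. Doing so for each of the $N$ variables proves (\ref{Box}).

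Let $e_o$ be the point mass at the joint outcome $o$. For fixed values of all the copies, and a fixed round $t$, the distribution $K^{-1}\sum_je_{O^j_t}$ is classically compatible. Its latent variables are the components of a uniformly random $j$. Hence, always,
\begin{equation*}
\delta^2\leq\frac1{K^2}\sum_{j,j'}S_{jj'},\qquad S_{jj'}:=\frac1T\sum_{t=1}^T\big\langle e_{O^j_t}-P,\;e_{O^{j'}_t}-P\big\rangle.
\end{equation*}
Each inner product lies in $[-2,2]$. Call $j$ and $j'$ disjoint if they differ in every component. The other pairs contribute at most $2N/k\leq\delta^2/2$ to the average, so some disjoint pair has $S_{jj'}\geq\delta^2/2$. It follows that
\begin{equation}
\label{Union}
\prod_j\tau(\mathbf{O}^j)\leq\sum_{j,j'\text{ disjoint}}\tau(\mathbf{O}^j)\,\tau(\mathbf{O}^{j'})\,\mathbf{1}\big[S_{jj'}\geq\delta^2/2\big].
\end{equation}

The records of a disjoint pair are independent, and $\tau Q\leq P^{\otimes T}$. The expectation of each term in (\ref{Union}) is thus at most the probability of $S_{jj'}\geq\delta^2/2$ for two independent records drawn from $P^{\otimes T}$. In that case $S_{jj'}$ is an average of $T$ independent terms of mean zero, and Hoeffding's inequality \cite{Hoeffding} bounds the probability by $e^{-\delta^4T/32}$. With (\ref{Box}) we obtain $\Omega^K\leq K^2e^{-\delta^4T/32}$. The claim follows from $K^{2/K}<3$.
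\end{proof}

In particular, if a mixture of the form (\ref{Mixture}) is classically compatible for all $T$, then so are both of its components. The test behind Proposition \ref{PropClassical} depends on $Q$, as it must in view of \cite{WBN}. In the quantum example, even complete knowledge of the device is of no help.

\section{\label{SecSDP}Comparison with the semidefinite test}

Finally, we show that memory cannot fake a violation of the semidefinite test. Assign to each observable a feature map $Y_m$ into a finite-dimensional real vector space $\mathcal{V}_m$, and let $Y$ be the concatenation of the $Y_m$. A distribution $P$ passes the test of \cite{Kela} if
\begin{equation}
\label{Decomp}
\Cov(Y)=\sum_{n=1}^NC_n,\qquad C_n\geq0,\qquad C_n\text{ supported on }\bigoplus_{m:\,L_n\in\pa(O_m)}\mathcal{V}_m.
\end{equation}
We have absorbed the block-diagonal remainder of \cite{Kela} into the $C_n$. The matrices of the form (\ref{Decomp}) make up a closed cone, since each summand is bounded by the trace of the sum.

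A \emph{quantum device} that runs indefinitely is described as follows. Each source has a Hilbert space $\mathcal{H}_n$ that accommodates everything it ever emits, and the global state is a unit vector $\psi\in\bigotimes_n\mathcal{H}_n$. The outcomes of all observables in all rounds are given by mutually commuting projective measurements. Those for $O_m$ act trivially on $\mathcal{H}_n$ unless $L_n\in\pa(O_m)$. Sequential measurements with quantum memory take this form if we dilate them, store each outcome in a separate register, and attach the ancillas to a parent source. The devices of Proposition \ref{PropMain} are an example.

\begin{Proposition}
\label{PropSDP}
Let $Q^{(T)}$ be the distribution of the first $T$ rounds of a fixed quantum device on a bipartite DAG. If $P$ fails the semidefinite test for this DAG, then $\Omega(Q^{(T)},P^{\otimes T})\to0$ as $T\to\infty$.
\end{Proposition}

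\begin{proof}
Suppose that the overlap does not tend to zero. Then the law $Q$ of the infinite record is not singular with respect to $P^{\otimes\infty}$, because a separating event could be approximated by events that involve finitely many rounds. Write $\min\{Q,P^{\otimes\infty}\}=\tau Q$, where $0\leq\tau\leq1$, and let $\Omega>0$ be the total mass of this measure.

Regard $\tau$ as a function of the commuting measurements, and put $\phi:=\sqrt{\tau/\Omega}\,\psi$. In the state $\phi$ the record has a density $h\leq1/\Omega$ with respect to $P^{\otimes\infty}$.

Center the features with respect to $P$. Let $Y^a_{m,t}$ be the operator for component $a$ of $Y_m$ in round $t$, and put $v^a_{m,t}:=Y^a_{m,t}\phi$. Approximating $h$ in $L^1$ by functions of finitely many rounds shows that
\begin{equation}
\label{Gram}
\lim_{t\to\infty}\langle v^a_{m,t},v^{a'}_{m',t}\rangle=\Cov(Y^a_m,Y^{a'}_{m'}).
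\end{equation}
Furthermore, for any finite sequence of coefficients $c_t$,
\begin{equation*}
\Big\|\sum_tc_tv^a_{m,t}\Big\|^2\leq\frac{\mathrm{Var}(Y^a_m)}{\Omega}\sum_t|c_t|^2.
\end{equation*}
The inner products of the $v^a_{m,t}$ with any fixed vector are thus square summable in $t$. In particular, $v^a_{m,t}\to0$ weakly.

Given $\epsilon>0$, choose projectors $F_n$ of finite rank on $\mathcal{H}_n$ with $\|(1-F_n)\phi\|\leq\epsilon$. Define the projectors
\begin{equation*}
D_n:=F_1\cdots F_{n-1}(1-F_n),\qquad\text{so that}\qquad\sum_{n=1}^ND_n=1-F_1\cdots F_N.
\end{equation*}
The product $F_1\cdots F_N$ has finite rank, and hence $F_1\cdots F_Nv^a_{m,t}\to0$ in norm. Let $C_n(t)$ be the real part of the Gram matrix of the vectors $D_nv^a_{m,t}$, indexed by $(m,a)$. Then $C_n(t)\geq0$, and $\sum_nC_n(t)\to\Cov(Y)$ by (\ref{Gram}).

If $L_n\notin\pa(O_m)$, then $F_n$ commutes with $Y^a_{m,t}$, so $\|D_nv^a_{m,t}\|\leq\epsilon\max|Y^a_m|$. Setting the corresponding rows and columns of $C_n(t)$ to zero preserves positivity, gives the support required in (\ref{Decomp}), and changes the matrix by $O(\epsilon)$ uniformly in $t$. Thus $\Cov(Y)$ is within $O(\epsilon)$ of the closed cone for every $\epsilon$, and $P$ passes the test.
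\end{proof}

The proof never uses that $\psi$ is a product. This is the reason for the robustness of the test. Conditioning on the past may entangle the sources, but no fixed entangled state can sustain a violation of (\ref{Decomp}) through infinitely many independent rounds. A single Bell pair can sustain a violation of Proposition \ref{PropGap} forever.

\section{\label{SecOutlook}Summary and outlook}

We have exhibited a state that a quantum network can duplicate but not create. The network can therefore output arbitrarily long i.i.d.\ samples from an incompatible distribution, at the price of one random relabelling. This rules out a characterization of quantum latent structures by linear entropic inequalities, a general repetition theorem for network games, and a faithful additive measure of network entanglement. Classical incompatibility, and violations of the semidefinite test, are not subject to the effect.

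Our no-go results concern the standard tensor product model and a network with several sources. They do not decide whether entropic inequalities can single out the quantum set of an ordinary Bell scenario, nor whether self-replication occurs in the triangle. The constant in Proposition \ref{PropGap} has not been optimized. Proposition \ref{PropSDP} gives no rate, and it would be useful to have an exponential bound that is uniform over devices, as in the classical case.

The main open question is to identify the distributions $P$ whose powers have subexponentially decaying overlap with the quantum compatible set. By Proposition \ref{PropFermion} these include all fermionic correlations. If they include nothing else, then fermionic models, rather than tensor product models, are the natural null hypothesis for experiments on quantum networks.

\end{document}
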